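# Optimal Privacy Filters are Intractable: A Sharp Threshold at 3/2 and the Computational Cost of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact privacy accounting is efficient when privacy costs are fixed in advance. We show that this fails under full adaptivity, and we determine how much privacy an efficient filter must give up. Given a finite menu of symmetric queries and a budget $(\varepsilon,\delta)$, call a privacy filter *lossless* if it accepts everything that the most permissive valid filter accepts, whenever such a filter exists. With unbounded computation, a filter can be lossless and meet its budget exactly. In polynomial time there is a sharp threshold. For every $c>3/2$ we construct a lossless filter that is always $(c\varepsilon,O(\delta))$-differentially private, and for $c<3/2$ no such filter exists unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. We also show that deciding whether the natural filter is free for a given menu and budget is $\mathsf{PSPACE}$-complete, even up to inverse-polynomial error. The problem remains $\mathsf{NP}$-hard with any slack factor below $2$ in $\varepsilon$, which is tight. In all our hard instances, non-adaptive composition can be computed exactly in polynomial time. Our filter rests on a decoupling inequality: up to a small slack in $\varepsilon$ and a constant factor in $\delta$, adaptivity costs at most the second-largest privacy loss incurred in a single round.

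## 1 Introduction

Differential privacy (DP) [DMNS06] lets a data curator divide a privacy budget among many analyses. The number of analyses that fit depends on the accounting method. The sharpest method tracks the privacy loss distribution (PLD) of each query and composes by convolution [SMM19, DRS22].

When privacy costs are fixed in advance, exact accounting is computationally well understood. Optimal composition is $\#\mathsf P$-complete, but it can be approximated in time polynomial in the inverse error [MV16]. Numerical accountants round PLDs to a grid and convolve them there [KJH20, GLW21, DGK+22].

Interactive systems need more, because analysts choose the cost of each query after seeing earlier answers. A *privacy filter* [RRUV16] decides online which queries to admit. Efficient filters are known for pure DP, Rényi DP and Gaussian DP [RRUV16, FZ21, ST22, KTH23, WRRW23], but each summarizes a query by a few parameters. The *natural filter* instead admits a query whenever the exact composition stays within budget. Regehr, Hu, Leeman, Manurangsi, Tholoniat and Lécuyer [RHL+26] and Tran, Koskela, Räisä and Honkela [TKRH26] showed that it is not always *free*: an adaptive analyst can exceed the budget.

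Regehr et al. also proved a Bellman equation for the exact cost of any filter, and introduced residue filters as a general way to build valid ones. In principle, their theory tells a curator whether exact accounting is safe for a given set of queries, and allows a search for a valid filter that cannot be improved. We ask whether this can be done efficiently, even approximately. Is there a numerical accountant for full adaptivity?

Our contributions are as follows.

- In §4, we construct the *guarded filter*. It wraps any filter that is closed under deleting queries, changes nothing if that filter is valid, and always guarantees $((3/2+\gamma)\varepsilon,O(\delta))$-DP.
- In §5, we show that a single $(\varepsilon,\delta)$ budget can encode the independent sets of an arbitrary graph.
- In §6, we prove that no polynomial-time filter improves on the factor $3/2$ unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. We also prove that certifying the natural filter is $\mathsf{NP}$-hard within every factor below $2$.
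- In §7, we show that freeness is $\mathsf{PSPACE}$-complete, with an inverse-polynomial gap. Consequently, some efficient valid filters have no efficiently computable residues, unless $\mathsf{PSPACE}=\Sigma_2^p$.

The analysis of the guarded filter needs a new decoupling inequality, proved in §8. The closest earlier bound is that of [RHL+26], which for constant $\varepsilon$ and $k$ rounds loses a factor $O(\log k\cdot\log(1/\delta))$ in both parameters. Classical decoupling inequalities for tangent sequences [Hit94, dlPG99] lose a constant factor in the size of the sum, which is too much to locate a threshold.

The closest complexity result is that of Murtagh and Vadhan [MV16], whose hardness disappears under approximation. Dong, Durfee and Rogers [DDR20] give a recursion for adaptively composed exponential mechanisms and remark that it is impractical to evaluate. Verifying the privacy of general programs is hard [GNP20, BGG22], but in our setting the program is a fixed convolution test and every query is an explicit table. Taylor, Vippathalla and Coon [TVC26] separate filters by the information they may use, rather than by running time.

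## 2 Overview of Results and Techniques

This section is informal. Definitions are in §3.

### 2.1 Background

An *instance* consists of a finite menu of PLDs on a common grid, a number of rounds and a budget $(\varepsilon,\delta)$. As in the upper bound of [RHL+26], the PLDs are symmetric.

A valid filter can only accept sequences that the natural filter accepts, and each such sequence is accepted by some valid filter. So a most permissive valid filter exists exactly when the natural filter is free. We call a filter *lossless* if it accepts all these sequences on every such instance. This is a weak requirement, which every Pareto-optimal valid filter meets.

### 2.2 Efficient Filters Must Overspend by a Factor 3/2

**Theorem A** (Informal, see Theorems 2 and 3). *A polynomial-time lossless filter that is always $(c\varepsilon,O(\delta))$-DP exists for $c>3/2$. It does not exist for $c<3/2$ unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

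The constant comes from an attack that we call a *comb*. The analyst plays a *spine* of $m$ queries. The $i$-th has loss about $\varepsilon$ with probability $p_i$, where $p_1\ll\dots\ll p_m\ll\sqrt\delta$, and otherwise has loss zero. If the $i$-th query fires, the analyst plays the $i$-th *tooth*, which has loss about $\varepsilon$ with probability about $\delta/p_i$. Each branch is within budget. Yet the total loss reaches nearly $2\varepsilon$ with probability about $m\delta$.

A filter can detect this attack by looking one query ahead. To hide a tooth, one must spread it over many queries that are hard to find together. Such a tooth fires twice with probability much larger than $\delta$, so its loss can be at most $\varepsilon/2$. The hidden comb therefore reaches $3\varepsilon/2$. Our lower bound hides each tooth behind a satisfying assignment.

### 2.3 Adaptivity Costs at Most the Second-Largest Loss

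For the matching upper bound, we must rule out every other attack.

**Theorem B** (Informal, see Theorem 1). *Under the natural filter, the total privacy loss is at most $(1+\gamma)\varepsilon$ plus the second-largest loss of a single round, except with probability $O(\delta)$.*

To go substantially beyond $3\varepsilon/2$, an analyst thus needs two losses above $\varepsilon/2$. We show that only a visible comb can produce two such losses too often.

### 2.4 How Hard Is It to Certify the Natural Filter?

**Theorem C** (Informal, see Theorems 4 and 5). *Deciding whether the natural filter is free is $\mathsf{PSPACE}$-complete, even with inverse-polynomial slack. It is $\mathsf{NP}$-hard with any slack factor below $2$ in $\varepsilon$ and any constant slack factor in $\delta$.*

The total-ordering criterion of [RHL+26] describes the menus that are free for all budgets. Theorem C indicates that no comparably simple criterion exists for a given budget. The main obstacle in its proof is that the natural filter sees neither the answers nor the order of the queries. We build a proper scoring rule into the PLDs, so that an optimal analyst records both in the queries it chooses.

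| Factor $c$ in $\varepsilon$, with a constant factor in $\delta$ | Efficient lossless filter | Certifying the natural filter |
|---|---|---|
| $1\le c<3/2$ | None unless $\mathsf{NP}\subseteq\mathsf{P/poly}$ | $\mathsf{NP}$-hard |
| $3/2<c<2$ | Guarded filter | $\mathsf{NP}$-hard |
| $c>2$ | Natural filter | Always valid |

## 3 Preliminaries

Fix two neighbouring datasets. A mechanism with output laws $P$ and $Q$ has *privacy loss* $X=\log\frac{dP}{dQ}(\omega)$, where $\omega\sim P$. The law of $X$ is its PLD, and $\oplus$ denotes convolution. Put

$$\varphi_\varepsilon(z)=(1-e^{\varepsilon-z})_+ .$$

A mechanism is $(\varepsilon,\delta)$-DP for this pair exactly when $\mathbb E\,\varphi_\varepsilon(X)\le\delta$ for both orderings of the datasets.

**Definition 1.** A *query* is a symmetric PLD. That is, its loss is generated by drawing a *magnitude* $R\in[0,\infty]$ from some law, and setting $X=R$ with probability $1/(1+e^{-R})$ and $X=-R$ otherwise.

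We use two elementary facts.

- **(F1)** Given the magnitudes of independent losses, their signs are independent, and each is positive with probability at least $1/2$. By comparison with fair signs, any sum of these losses is nonnegative with conditional probability at least $1/2$.
- **(F2)** $\mathbb E\,\varphi_\varepsilon(z+X)\ge\varphi_\varepsilon(z)$. This follows from $\mathbb E e^{-X}\le1$ and Jensen's inequality.

**Definition 2.** A *rule* $\Gamma$ is a prefix-closed set of query sequences of length at most $k$. It is *hereditary* if it is closed under taking subsequences.

A *strategy* chooses an $\mathcal F_{t-1}$-measurable query $L_t$ in round $t$, for some filtration $(\mathcal F_t)$. It then incurs an $\mathcal F_t$-measurable loss $X_t$ with conditional law $L_t$. It may stop early, after which all losses are zero. Its *value at* $\varepsilon'$ is $\mathbb E\,\varphi_{\varepsilon'}(S)$, where $S=\sum_tX_t$.

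The rule $\Gamma$ is *$(\varepsilon',\delta')$-valid* if every strategy that stays in $\Gamma$ has value at most $\delta'$ at $\varepsilon'$.

This is the model of [RHL+26]. The sum $S$ is the privacy loss of the transcript, and exchanging the datasets preserves each query's PLD. Validity therefore says that every interaction is $(\varepsilon',\delta')$-DP. By backward induction, the largest value is $V_\emptyset(0)$, where

$$V_s(z)=\max\Big\{\varphi_{\varepsilon'}(z),\ \max_{L:\,sL\in\Gamma}\ \mathbb E_{X\sim L}V_{sL}(z+X)\Big\}.\tag{1}$$

This is their Bellman equation in hockey-stick form. For a finite menu, it shows that some optimal strategy is deterministic and observes only the losses.

From now on, $\varepsilon>0$ is an arbitrary constant with $e^\varepsilon$ rational. Values are taken at $\varepsilon$ unless we say otherwise.

**Definition 3.** An *instance* $\mathcal I$ consists of rationals $\lambda>1$ and $\delta\in(0,1)$, an integer $k$ in unary, and a finite list $\mathcal L$ of queries. Each query is given as a vector of rational probabilities on consecutive multiples of $u=\ln\lambda$.

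The *natural filter* $\operatorname{Nat}(\mathcal I)$ is the set of sequences of at most $k$ queries from $\mathcal L$ that have value at most $\delta$ when played non-adaptively. The instance is *free* if this rule is $(\varepsilon,\delta)$-valid.

Membership in $\operatorname{Nat}(\mathcal I)$ is decidable in polynomial time by exact convolution. The rule is hereditary by (F2), and it contains every $(\varepsilon,\delta)$-valid rule.

**Definition 4.** A *filter* $F$ is a deterministic algorithm that accepts or rejects a sequence of queries, given the instance. Its rule $F(\mathcal I)$ consists of the sequences all of whose nonempty prefixes it accepts. It is *lossless* if $F(\mathcal I)\supseteq\operatorname{Nat}(\mathcal I)$ for every free $\mathcal I$. It is *$c$-safe* if, for some constant $K$, every $F(\mathcal I)$ is $(c\varepsilon,K\delta)$-valid.

An instance has finitely many rules. Exhaustive search for a maximal valid rule therefore gives a lossless filter with $c=K=1$.

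## 4 The Guarded Filter

Write $X_{(2)}$ for the second-largest of $(X_1)_+,\dots,(X_k)_+$, with $X_{(2)}=0$ if $k=1$. The following result is proved in §8.

**Theorem 1.** *For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. Let $b,w>0$, and consider a strategy for which, almost surely, $L_1\oplus\dots\oplus L_k$ gives mass at most $w$ to $(b,\infty]$. Then*

$$\mathbb P\big(S>(1+\gamma)b+\min\{X_{(2)},b\}\big)\le C_\gamma w .$$

For any $b>\varepsilon$, strategies in $\operatorname{Nat}(\mathcal I)$ satisfy the hypothesis with

$$w=\delta/(1-e^{\varepsilon-b}).\tag{2}$$

The value at $c\varepsilon$ is at most $\mathbb P(S>c\varepsilon)$. Taking $b$ close to $\varepsilon$ gives the following bound, which marks the end of the range where hardness is possible.

**Corollary 1.** *The natural filter is $c$-safe for every $c>2$.*

Now fix $c>3/2$. Choose $\gamma>0$ and $b>\varepsilon$ such that $e^b$ is rational and $(3/2+\gamma)b\le c\varepsilon$. Define $w$ by (2) and put $\omega=8w$.

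Call a loss *big* if its magnitude exceeds $b/2$, and let $p(L)$ be the probability that $L$ has a big loss. Call $L$ *heavy* if $p(L)^2>\omega$, and *light* otherwise.

> **Algorithm 1:** $\operatorname{Guard}(\Gamma)$
>
> **Input:** an instance $\mathcal I$ and membership access to a hereditary rule $\Gamma$ for it.
>
> Let $\Gamma'=\Gamma\cap\operatorname{Nat}(\mathcal I)$. If $\omega>1/100$, run $\Gamma'$. Otherwise set $\Phi\gets0$, and on receiving $L_t$:
>
> 1. Reject if $(L_1,\dots,L_t)\notin\Gamma'$.
> 2. If $L_t$ is light, let $q_t$ be the largest $p(L)$ over heavy $L$ with $(L_1,\dots,L_t,L)\in\Gamma'$, or $0$ if there is none. Set $\Phi\gets\Phi+p(L_t)q_t$.
> 3. Reject if $\Phi>2\omega$, and accept otherwise.

Each round takes at most $|\mathcal L|+1$ convolutions and as many membership tests.

**Theorem 2.** *For every $c>3/2$ there is a constant $K=K(c,\varepsilon)$ such that, for every instance and every hereditary rule $\Gamma$:*

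1. *$\operatorname{Guard}(\Gamma)$ is $(c\varepsilon,K\delta)$-valid; and*
2. *if $\Gamma$ is $(\varepsilon,\delta)$-valid, then $\operatorname{Guard}(\Gamma)=\Gamma$.*

*In particular, $\operatorname{Guard}(\operatorname{Nat})$ is a polynomial-time filter that is lossless and $c$-safe.*

We first describe the sequences that the natural filter allows.

**Lemma 1.** *Suppose $\omega\le1/100$ and $s\in\operatorname{Nat}(\mathcal I)$. Let $\Lambda$ be the sum of $p(L)$ over the light queries of $s$. Then $\Lambda\le5\sqrt\omega\le1/2$. Moreover, $s$ has at most one heavy query $L$, and it satisfies $p(L)\Lambda\le2\omega$.*

*Proof.* Play $s$ non-adaptively. Given that two losses are big, (F1) shows that $S>b$ with probability at least $1/8$. So two big losses occur with probability at most $\omega$. This excludes two heavy queries.

If $\Lambda>5\sqrt\omega$, we can split the light queries into two groups, each with total above $2\sqrt\omega$. Each group has a big loss with probability more than $1-e^{-2\sqrt\omega}\ge\sqrt\omega$, a contradiction. Finally, some light query has a big loss with probability at least $1-e^{-\Lambda}\ge\Lambda/2$, so $p(L)\Lambda/2\le\omega$. ∎

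*Proof of Theorem 2.* If $\omega>1/100$, then $\delta$ is bounded below by a constant, so part 1 is trivial. Part 2 then holds because valid rules lie in $\operatorname{Nat}(\mathcal I)$. Assume $\omega\le1/100$.

For part 1, fix a strategy in $\operatorname{Guard}(\Gamma)$. Two big losses can occur in three ways.

- *Light, then light.* By Lemma 1, applied before and after the first big loss, this has probability at most $(5\sqrt\omega)^2$.
- *Heavy, then light.* Condition on the history when the only heavy query $L$ is chosen. Its loss is big with probability $p(L)$. On every continuation, the light queries have total probability at most $2\omega/p(L)$. This case contributes at most $2\omega$.
- *Light, then heavy.* Suppose round $t$ is light. Since $\Gamma'$ is hereditary, any later heavy query $L$ has $(L_1,\dots,L_t,L)\in\Gamma'$, so $p(L)\le q_t$. This case contributes at most $\mathbb E\sum_{t\text{ light}}p(L_t)q_t\le2\omega$.

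Hence $\mathbb P(X_{(2)}>b/2)\le29\omega$. By Theorem 1,

$$\mathbb P(S>c\varepsilon)\le C_\gamma w+29\omega=O(\delta).$$

For part 2, validity gives $\Gamma'=\Gamma$. Suppose some $s\in\Gamma$ drives the counter to $\Phi>2\omega$. Consider the strategy that follows $s$ until the first light round $t$ with a big loss. It then plays a query attaining $q_t$, if there is one, and stops.

This strategy stays in $\Gamma$. It incurs two big losses with probability at least $(1-\Lambda)\Phi>\omega$. Its choices depend only on magnitudes, so (F1) still applies and gives $\mathbb P(S>b)>w$. By (2), its value exceeds $\delta$, a contradiction. ∎

The last argument also applies when $\Gamma$ is not valid. Every sequence that the guard removes from $\Gamma$ comes with an explicit attack on $\Gamma$.

## 5 Natural Filters Can Encode Any Graph

Let $G$ be a graph on $n$ vertices. A sequence of vertices is *independent* if its entries are distinct and pairwise non-adjacent. When queries are indexed by vertices, a strategy is *independent* if it always plays an independent sequence. Throughout §§5–7, $n$ is sufficiently large, and asymptotic notation refers to $n\to\infty$.

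Add a loop at every vertex, orient the edges arbitrarily, and number them $1,\dots,E$. Thus $n\le E\le n^2$. Set

$$\tau=2^{-n},\qquad W=24(E+1),\qquad D=2n+4,\qquad M=n^4,\qquad M'=M-3ED .$$

By bisection, find a rational $\lambda$ of polynomial length with $0\le\varepsilon-Mu\le\tau$. Then $u=\Theta(n^{-4})$ and $M'u\to\varepsilon$.

In §§5–7, losses are measured in units of $u$, and we write $\varphi(z)=\varphi_\varepsilon(zu)$. Note that $\varphi(z)=0$ for $z\le M$, and $\varphi(z)\ge1-1/\lambda$ for $z\ge M+2$.

The next lemma attaches a *tag* to each of a given family of *payload* queries. The tags make conflicts expensive and have almost no other effect.

**Lemma 2.** *Let $(A_v)$ be queries on the grid, indexed by the vertices, such that*

- *(a) each $A_v$ has magnitude above $1$ with probability at most $\tau^{W/3}$; and*
- *(b) every independent strategy for $(A_v)$ has $\mathbb P(S>M')\le\tau^{W-1}$.*

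*One can construct in polynomial time queries $(L_v)$ with the following properties.*

1. *Every sequence of the $L_v$ that is not independent has value at least $\tau^{W-1/2}$.*
2. *Replacing $(A_v)$ by $(L_v)$ raises the largest value of an independent strategy by at most $\tau^{W+1/2}$. The same holds for the value of each fixed independent sequence.*
3. *Every strategy for $(A_v)$ can be imitated with $(L_v)$, playing the same vertices, with no smaller value at any $\varepsilon'$.*

*Proof.* Let $L_v=A_v\oplus Z_v$, where the magnitude laws of the tags $Z_v$ are defined as follows. Each edge $e$, from $v$ to $v'$, gives

- $Z_v$ a *low* atom of magnitude $eD$ and probability $\tau^{W/4+2e}$; and
- $Z_{v'}$ a *high* atom of magnitude $M-eD+D/2$ and probability $\tau^{3W/4-2e-1}\le\tau^{2W/3+1}$.

The remaining mass of each tag is at zero.

Part 3 follows from (F2) by letting the strategy observe the payloads and ignore the tags.

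For part 1, two entries of the sequence are the ends of an edge $e$, possibly a loop. With probability at least $\tau^{W-1}/4$, their tags take the two atoms of $e$ with positive signs, and so sum to $M+D/2$. By (F2), the value is at least $(1-1/\lambda)\tau^{W-1}/4\ge\tau^{W-1/2}$.

For part 2, consider a deterministic independent strategy that observes only the losses. It uses each vertex at most once, so we may draw all payloads and tags in advance. Say that an atom *fires* if it is drawn. Distinct atoms are either independent or mutually exclusive. Call the draw *bad* if any of the following happens:

- four low atoms fire;
- two high atoms fire;
- a high atom and two low atoms fire;
- a high atom fires and some payload has magnitude above $1$;
- the low atom of $e$ and the high atom of some $e'<e$ fire.

Each item covers at most $E^4$ combinations, each of probability at most $\tau^{W+1}$. So a bad draw has probability at most $5E^4\tau^{W+1}$. Suppose the draw is not bad.

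Suppose first that a played vertex fires the high atom of $e'$. Then the played vertices fire at most one low atom, say that of $e$, and $e\le e'$. Equality is impossible: adjacent vertices are not both played, and the two atoms of a loop exclude each other. Hence

$$S\le(M-e'D+D/2)+(e'-1)D+n<M,$$

and $\varphi(S)=0$.

Otherwise, the played tags sum to at most $3ED$, so $\varphi(S)=0$ unless the payload total exceeds $M'$. If no atom fires at all, then $S$ equals the payload total.

Conditioned on all the tags, the strategy is an independent strategy for $(A_v)$. Some atom fires with probability at most $2E\tau^{W/4}$. By (b), the increase in value is therefore at most

$$5E^4\tau^{W+1}+2E\tau^{W/4}\tau^{W-1}\le\tau^{W+1/2}.$$

The same argument applies to a fixed sequence. ∎

## 6 Lower Bounds for Efficient Filters

**Theorem 3.** *Let $c<3/2$. If some polynomial-time filter is lossless and $c$-safe, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

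**Theorem 4.** *For all constants $1\le c<2$ and $K\ge1$, it is $\mathsf{NP}$-hard to distinguish instances whose natural filter is not $(c\varepsilon,K\delta)$-valid from free instances.*

A *targeted graph* is a graph $H$ with an integer $N(H)$ that is at least its independence number $\alpha(H)$. Put $\rho(H)=\alpha(H)/N(H)$. A single vertex is given target $1$.

We use the following form of the PCP theorem [FGL+96, AS98, ALM+98]. For each constant $m$, a 3CNF formula $\psi$ can be mapped in polynomial time to a targeted graph $G_\psi$, such that $\rho(G_\psi)=1$ if $\psi$ is satisfiable and $\rho(G_\psi)\le1/(2m)$ otherwise. By adding vertices adjacent to all others, we may assume that $G_\psi$ has at least $|\psi|$ vertices.

### 6.1 Combs

Take targeted graphs $H_1,\dots,H_m$, called the *spine*, and $G_1,\dots,G_m$, called the *teeth*. Form $G$ from their disjoint union by joining every vertex of $G_i$ to every vertex of $G_j$ for $j\ne i$, and to every vertex of $H_j$ for $j>i$.

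With the parameters of §5, let $a$ be the largest even integer not exceeding $M'$, and set

$$p_i=\tau^{W/2+m+1-i},\qquad q_i=\tau^W/p_i .$$

Then $p_i\le\tau^{W/2+1}$ and $q_i\le\tau^{W/3+1}$.

The payload of a vertex of $H_i$ has magnitude $a$ with probability $p_i/N(H_i)$. The payload of a vertex of $G_i$ has magnitude $a'$ with probability $q_i/N(G_i)$. In these events the vertex *fires*, and otherwise its payload is zero. There are two variants.

- In a *whole comb*, each $G_i$ is a single vertex, $a'=a$, and $c^*=2$.
- In a *split comb*, the $G_i$ are arbitrary, $a'=a/2$, and $c^*=3/2$.

The instance consists of the tagged queries from Lemma 2, with $k=n$ and $\delta=4\tau^W$.

**Lemma 3.** *Fix $c<c^*$, $K\ge1$, and an integer $m>17K/(1-e^{(c-c^*)\varepsilon})$. For large $n$:*

1. *The natural filter accepts exactly the independent sequences.*
2. *If $\sum_i\rho(H_i)\rho(G_i)\le3/2$, the instance is free.*
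3. *Suppose that $I_i\subseteq H_i$ and $J_i\subseteq G_i$ are independent sequences of the target lengths, for every $i$. Then no rule that contains all the concatenations $\sigma_i=(I_1,\dots,I_i,J_i)$ is $(c\varepsilon,K\delta)$-valid.*

*Proof.* Consider an independent strategy for the payloads. If $S>M'$, then two spine vertices fire, or three tooth vertices fire, or one of each kind fires. The first two events have total probability at most $n^2\tau^{W+2}+n^3\tau^{W+3}=o(\tau^W)$. We split the third according to order.

*Spine, then tooth.* A vertex of $H_j$ fires with probability at most $\rho(H_j)p_j$. Afterwards the strategy can use only one tooth $G_i$, with $i\ge j$. A later tooth firing thus has conditional probability at most

$$\max_{i\ge j}\rho(G_i)q_i\le(\rho(G_j)+\tau)q_j .$$

*Tooth, then spine.* Condition on the history when the first tooth vertex is chosen, say from $G_i$. A tooth vertex fires with probability at most $q_i$. A later spine firing has conditional probability at most $\sum_{j\le i}p_j\le2p_i$.

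Altogether,

$$\mathbb P(S>M')\le\Big(\sum_i\rho(H_i)\rho(G_i)+2+o(1)\Big)\tau^W .\tag{3}$$

So Lemma 2 applies, and (3) also bounds the value. A fixed sequence can be reordered to put its tooth vertices first, so its value is at most $(2+o(1))\tau^W$. Parts 1 and 2 now follow from Lemma 2.

For part 3, play the blocks $I_1,I_2,\dots$ in order. At the end of the first block $I_i$ in which a vertex fires, play $J_i$ and stop. Every play is a prefix of some $\sigma_i$.

For each $i$, with probability at least $(1-o(1))p_iq_i/4$, there is exactly one firing in $I_i$ and one in $J_i$, both positive, and none earlier. These $m$ events are disjoint, and $(a+a')u\to c^*\varepsilon$. By Lemma 2(3), the value at $c\varepsilon$ is at least

$$(1-o(1))\,\frac{m\delta}{16}\,\big(1-e^{(c-c^*)\varepsilon}\big)>K\delta .\qquad∎$$

*Proof of Theorem 4.* Use the whole comb with $H_i=G_\psi$ for all $i$. If $\psi$ is unsatisfiable, the instance is free by Lemma 3(2). If $\psi$ is satisfiable, parts 1 and 3 show that the natural filter is not $(c\varepsilon,K\delta)$-valid. ∎

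### 6.2 From a Filter to a Circuit for Satisfiability

Theorem 4 does not make filtering hard. A filter never has to decide freeness, and an attacker on the whole comb hands it the witness. In the next proof, the filter sees a witness for only one tooth, and its decision must depend on whether the others exist. The argument is in the spirit of the results that selective sets have small circuits [Ko83, HNOS96].

*Proof of Theorem 3.* Let $F$ be lossless and $c$-safe with constant $K\ge1$, and choose $m$ as in Lemma 3. Fix a large length $\ell$. Let $\mathsf Y$ and $\mathsf N$ be the sets of satisfiable and unsatisfiable formulas of that length; we may assume both are nonempty. For each $\psi\in\mathsf Y$, fix a longest independent sequence $J(\psi)$ in $G_\psi$.

Given $\psi_1,\dots,\psi_m$, build the split comb in which each $H_i$ is a single vertex and $G_i=G_{\psi_i}$. When $\psi_i\in\mathsf Y$, let $\sigma_i=(H_1,\dots,H_i,J(\psi_i))$. Lemma 3 gives two facts.

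- If $\psi_i$ is the only satisfiable formula, the instance is free, so $\sigma_i\in F(\mathcal I)$.
- If all $m$ formulas are satisfiable, then $\sigma_i\notin F(\mathcal I)$ for some $i$.

A *test* is specified by positions $i\ne j$ and by formulas at all positions except $j$, with $\psi_i\in\mathsf Y$. On input $\psi$, it puts $\psi$ in position $j$ and outputs $1$ exactly when $\sigma_i\notin F(\mathcal I)$. With $J(\psi_i)$ hardwired, each test is a circuit of size $\operatorname{poly}(\ell)$.

Let $\mu$ and $\nu$ be any distributions on $\mathsf Y$ and $\mathsf N$. Draw all $m$ formulas independently from $\mu$. By the second fact, some fixed $i$ has $\sigma_i\notin F(\mathcal I)$ with probability at least $1/m$. Now switch the other positions from $\mu$ to $\nu$, one at a time. By the first fact, this probability ends at zero, so some switch lowers it by at least $1/m^2$. Fixing the remaining formulas by averaging, we obtain a test $\mathsf T$ with

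$$\mathbb E_\mu\mathsf T-\mathbb E_\nu\mathsf T\ge1/m^2 .$$

Apply the minimax theorem to the finite game between tests and pairs $(\psi,\psi')\in\mathsf Y\times\mathsf N$, with payoff $\mathsf T(\psi)-\mathsf T(\psi')$. It yields a distribution on tests whose mean output on every satisfiable formula exceeds that on every unsatisfiable formula by at least $1/m^2$.

By Hoeffding's inequality and a union bound, some list of $O(m^4\ell)$ tests approximates all these means within $1/(3m^2)$. Comparing the average of these tests with a fixed threshold decides satisfiability at length $\ell$. ∎

## 7 Deciding Freeness Is PSPACE-Complete

**Theorem 5.** *Deciding whether an instance is free is $\mathsf{PSPACE}$-complete. It remains $\mathsf{PSPACE}$-hard under the promise that the natural filter is either $(\varepsilon,\delta)$-valid or not $(\varepsilon+\gamma,(1+\gamma)\delta)$-valid, where $\gamma$ is inverse-polynomial in the instance length.*

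Thus the approximation scheme of [MV16] has no analogue for the natural filter unless $\mathsf P=\mathsf{PSPACE}$.

We reduce from stochastic satisfiability [Pap85]; see [DGV08] for related hardness results on adaptive knapsack policies. The input is a CNF formula $\psi(r_1,x_1,\dots,r_\ell,x_\ell)$. The $r_i$ are fair coins, and a player chooses $x_i$ after seeing $r_1,\dots,r_i$. It is $\mathsf{PSPACE}$-hard to distinguish the case where the player can always satisfy $\psi$ from the case where every strategy succeeds with probability at most $1/4$. This follows by applying the Cook–Levin reduction to the public-coin proof system of [Sha92]; see [CFLS97].

*Proof of Theorem 5.* For membership, evaluate (1) depth-first. The depth is $k$, and all values are rationals with a common denominator of polynomial length. We turn to hardness.

**The game.** Let $\psi$ have $\ell'$ clauses, and put $k=1+\ell+\ell'\ge3$. In each of $k$ rounds, the player picks a vertex and then sees a coin $\xi_t\in\{0,1\}$. Every vertex carries a *report* $(t,h)$ with $0\le h<t\le k$. The report is *true* if the vertex is played in round $t$ and $\xi_1+\dots+\xi_{t-1}=h$. The vertices are:

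- one vertex with report $(1,0)$;
- for each $i\in[\ell]$ and each report $(1+i,h)$, one vertex for each assignment to $(r_i,x_i)$;
- for each $j\in[\ell']$ and each report $(1+\ell+j,h)$, one vertex for each literal of clause $j$.

Join an assignment vertex with report $(1+i,h)$ to every vertex with report $(i,h')$ such that $h-h'\ne r_i$. Join each literal vertex to the assignment vertices that falsify its literal. This graph has $n\ge k$ vertices.

A play *wins* if it lasts $k$ rounds, is independent, and makes only true reports. In a winning play, $r_i=\xi_i$, the value $x_i$ is chosen before $\xi_{i+1}$ is seen, and $\psi$ is satisfied. Conversely, a strategy that always satisfies $\psi$ yields one that always wins.

**A scoring rule.** Each payload includes a query of constant magnitude $1$, whose sign is the coin of that round. The $k$ coins are within total variation distance $ku=o(1)$ of fair coins. Let $\Xi=\sum_{t\le k}(2\xi_t-1)$.

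Let $\pi_v$ be the conditional law of $\Xi$ implied by the report of $v$. Define the Brier score [Bri50]

$$s_v(y)=2\pi_v(y)-\|\pi_v\|_2^2\in[-1,1]\qquad(|y|\le k),$$

and put $s_v(y)=0$ for other integers $y$. If $\pi^*$ is the actual conditional law of $\Xi$ when $v$ is chosen, the conditional expected score is

$$\|\pi^*\|_2^2-\|\pi_v-\pi^*\|_2^2 .\tag{4}$$

Distinct reports give laws whose variances differ by at least $3/4$ or whose means differ by at least $2$. For two laws on $[-k,k]$ at $\ell_1$-distance $d$, the means differ by at most $kd$ and the variances by at most $3k^2d$. So $d\ge1/(4k^2)$. Since $\Xi$ takes $k+1$ values, Cauchy–Schwarz shows that a false report loses at least $\kappa=1/(32k^5)$ in (4).

**Paying the score in privacy loss.** We recover a PLD from its hockey-stick values by second differences, as in [DGK+22]. Let

$$\chi(j)=(1-\lambda^{-j})_+,\qquad(\Delta f)(j)=\frac{\lambda f(j+1)-(1+\lambda)f(j)+f(j-1)}{\lambda-1}.$$

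The operator $\Delta$ annihilates $1$ and $\lambda^{-j}$, and $\Delta\chi$ is the indicator of $\{0\}$. Hence $\sum_j(\Delta s_v)(j)\chi(y-j)=s_v(y)$. Also $|\Delta s_v|\le\beta:=2(\lambda+1)/(\lambda-1)$.

Define a *bonus* query with loss $U_v$. For $|j|\le k+1$, it equals $M-j$ with probability $\tau^W(\beta+\Delta s_v(j))$. It takes the negatives of these values with the probabilities required by symmetry, and is otherwise zero. It is nonzero with probability at most $Q\tau^W$, where $Q=4\beta(2k+3)=\operatorname{poly}(n)$.

Put $\varphi^\circ(z)=\chi(z-M)$. For $|y|\le k$,

$$\mathbb E\,\varphi^\circ(y+U_v)=\tau^W\big(g(y)+s_v(y)\big),\qquad g(y):=\beta\sum_{|j|\le k+1}\chi(y-j)\ge\beta\chi(1)\ge2 .\tag{5}$$

By the choice of $\lambda$, we have $0\le\varphi^\circ(z)-\varphi(z)\le\tau\mathbf 1\{z>M\}$.

The payload $A_v$ is the composition of the coin and the bonus. The hypotheses of Lemma 2 hold, because $S>M'$ requires a nonzero bonus.

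**The value of a strategy.** Let $\pi_t^*$ be the conditional law of $\Xi$ before round $t$, and put

$$R^*=\sum_{t=1}^k\mathbb E\big[g(\Xi)+\|\pi_t^*\|_2^2\big].$$

This number is computable in polynomial time, and $2\le R^*\le kQ$.

Consider an independent payload strategy that plays $v_1,\dots,v_T$. By (F2), adding the $k-T$ unused coins does not lower its value. If at most one bonus is nonzero, then

$$\varphi^\circ\Big(\Xi+\sum_{t\le T}U_{v_t}\Big)=\sum_{t\le T}\varphi^\circ(\Xi+U_{v_t}).$$

Two bonuses are nonzero with probability at most $(kQ\tau^W)^2$, and then the two sides differ by at most $k$. Given the past, the bonus of round $t$ is independent of $\Xi$. By (5), the value is therefore at most

$$\tau^W\Big(\mathbb E\sum_{t\le T}\big(g(\Xi)+s_{v_t}(\Xi)\big)+o(\kappa)\Big).$$

Compared with $R^*$, an omitted round loses at least $2$ and a false report loses at least $\kappa$. So the value is at most

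$$\tau^W\big(R^*-\kappa\,\mathbb P(\text{the play does not win})+o(\kappa)\big).\tag{6}$$

The same computation shows that a strategy that always wins has value at least $\tau^W(R^*-o(\kappa))$.

**The instance.** Take the tagged queries of Lemma 2, with $k$ rounds and $\delta=\tau^W(R^*-\kappa/4)$.

A fixed sequence wins with probability below $1/2$, since its reports determine the first two coins. By (6) and Lemma 2, the natural filter accepts exactly the independent sequences of length at most $k$.

Suppose every strategy for $\psi$ succeeds with probability at most $1/4$. Bonuses reveal nothing about future coins, so every payload strategy wins with probability at most $1/4+o(1)<1/2$. By (6) and Lemma 2, the instance is free.

Suppose instead that $\psi$ can always be satisfied. Raising $\varepsilon$ by $\gamma$ lowers the payload value by at most $\gamma kQ\tau^W$, since $\varphi_\varepsilon$ is $1$-Lipschitz and a nonzero payoff requires a bonus. For $\gamma=\kappa/(10kQ)$, the winning strategy has value at $\varepsilon+\gamma$ at least

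$$\tau^W\big(R^*-\kappa/10-o(\kappa)\big)>(1+\gamma)\delta .$$

Lemma 2(3) carries this over to the tagged queries. Since $\mathsf{PSPACE}$ is closed under complement, the theorem follows. ∎

This has a consequence for residues. Write $\preceq$ for the Blackwell order, so that $L\preceq B$ means that $L$ is a post-processing of $B$. A *residue assignment* gives a PLD $B_s$ to each $s\in\operatorname{Nat}(\mathcal I)$, such that $B_\emptyset$ is $(\varepsilon,\delta)$-DP and $L\oplus B_{sL}\preceq B_s$ whenever $sL\in\operatorname{Nat}(\mathcal I)$.

Such an assignment proves freeness, since $\mathbb E_{X\sim B_s}\varphi_\varepsilon(z+X)\ge V_s(z)$ by induction on (1). Conversely, the Bellman equation of [RHL+26] provides an assignment for every free instance.

**Corollary 2.** *Unless $\mathsf{PSPACE}=\Sigma_2^p$, free instances do not all have residue assignments computed by polynomial-size circuits that output each $B_s$ as a pair of rational probability vectors.*

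*Proof.* Otherwise, guess the circuit and check its conditions universally over $s$ and $L$. Each Blackwell comparison is a linear program of polynomial size. This places freeness in $\Sigma_2^p$. ∎

## 8 Decoupling up to the Second-Largest Loss

In this section we prove Theorem 1. We separate large losses from small ones by randomly colouring the rounds, in the manner of colour-coding [AYZ95]. Each colour is then handled by its own martingale. The allowance $X_{(2)}$ lets us discard any large loss except the largest, and this makes the final union bound converge.

Rescale the losses so that $b=1$. Fact (F1) is unaffected. It suffices to prove the theorem with $8\gamma$ in place of $\gamma$, where $1/\gamma\ge9$ is an integer. Below, $C$ denotes constants that depend only on $\gamma$.

Given the whole interaction, let $\tilde X_1,\dots,\tilde X_k$ be independent with laws $L_1,\dots,L_k$. Write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for this conditional probability and expectation. The hypothesis is

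$$\tilde{\mathbb P}\Big(\sum_t\tilde X_t>1\Big)\le w\quad\text{almost surely.}\tag{7}$$

Let $\eta=\gamma^2/16$. Put $Y_t=X_t\mathbf 1\{|X_t|\le\eta\}$, and define $\tilde Y_t$ in the same way.

### 8.1 Certificates

A *certificate of weight $\ell$* for an event, on a fixed set $T$ of rounds, is a nonnegative martingale that starts at a value at most $\ell$, changes only in rounds of $T$, and almost surely ends at a value at least $1$ on the event.

A product of certificates on disjoint sets of rounds is a martingale. The probability that all their events occur is therefore at most the product of their weights.

**Lemma 4.** *Fix $T$ and $a,\ell>0$, and let $\Lambda=\tilde{\mathbb P}(\exists t\in T:|\tilde X_t|\ge a)$. The event*

$$\{\exists t\in T:|X_t|\ge a\}\cap\{\Lambda\le\ell\}$$

*has a certificate of weight $\ell$ on $T$. The same holds with $>a$ in place of $\ge a$.*

*Proof.* If $\ell\ge1$, use the constant $1$. Otherwise start at $\ell$. In round $t\in T$, let $z$ be the current value and let $p_t$ be the conditional probability that $|X_t|\ge a$. If $p_t\le z<1$, move to $1$ when $|X_t|\ge a$, and to $(z-p_t)/(1-p_t)$ when not. In all other cases stay put. This is a nonnegative martingale.

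If $\Lambda\le\ell$, then every partial product of the factors $1-p_t$ over $T$ is at least $1-\ell$. By induction, until the first success the value is $1-(1-\ell)/\prod(1-p_t)$, with the product over the rounds of $T$ so far, and the condition $p_t\le z$ holds. So the first success moves the martingale to $1$. ∎

For small losses we need a weight slightly better than linear. The proof uses Cramér's exponential tilting.

**Lemma 5.** *Fix $T$, $y\le3$ and $\ell>0$, and let $\Lambda=\tilde{\mathbb P}(\sum_T\tilde Y_t\ge y-3\gamma)$. Let $\mathcal E$ be the event $\{\sum_TY_t\ge y\}$ if $y>3\gamma$, and the sure event otherwise. Then $\mathcal E\cap\{\Lambda\le\ell\}$ has a certificate of weight $C\ell^{1+\gamma/6}$ on $T$.*

*Proof.* If $y\le3\gamma$, then $\Lambda\ge1/2$ by (F1), and the constant $(2\ell)^{1+\gamma/6}$ works. Assume $y>3\gamma$.

For $U\subseteq T$, let $\Psi_U(\theta)=\sum_{t\in U}\log\tilde{\mathbb E}e^{\theta\tilde Y_t}$, and write $\Psi=\Psi_T$. These functions are nonnegative and nondecreasing for $\theta\ge0$.

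Tilt each $\tilde Y_t$ by $e^{\theta\tilde Y_t}$, where $\theta\ge1/\eta$. Given its magnitude $R\le\eta$, its tilted mean is at least

$$R\tanh(\theta R)\ge\frac{R^2}{R+1/\theta}\ge\frac{R^2}{2\eta},$$

using $\tanh z\ge z/(1+z)$. Suppose that $\sum_U\tilde Y_t$ has tilted mean $\mu=\Psi_U'(\theta)\le4$. Then its tilted variance is at most $8\eta=\gamma^2/2$. By Chebyshev's inequality, it lies within $\gamma$ of $\mu$ with tilted probability at least $1/2$. Undoing the tilt,

$$\tilde{\mathbb P}\Big(\sum_U\tilde Y_t\ge\mu-\gamma\Big)\ge\tfrac12\,e^{\Psi_U(\theta)-\theta(\mu+\gamma)}.\tag{8}$$

Put $c_0=\frac14e^{-3/\eta}$. We claim that, almost surely on $\mathcal E$, some integer $j\ge0$ satisfies

$$\Lambda\ge c_0\,e^{\Psi(j)-j(y-\gamma)}.\tag{9}$$

*Case I: $\Psi'(1/\eta)\ge y-2\gamma$.* Each round contributes between $0$ and $\eta$ to this mean. So some $U$ has $\Psi'_U(1/\eta)\in[y-2\gamma,\,y-2\gamma+\eta]$. Apply (8) to $U$ and (F1) to $T\setminus U$. This gives $\Lambda\ge c_0$, which is (9) with $j=0$.

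*Case II: $\Psi'(1/\eta)<y-2\gamma$.* As $\theta\to\infty$, $\Psi'(\theta)$ tends to $\sum_T\operatorname{ess\,sup}\tilde Y_t$, which is at least $y$ almost surely on $\mathcal E$. So $\Psi'(\theta)=y-2\gamma$ for some $\theta>1/\eta$. Now (8) with $U=T$ gives (9) with $j=\lfloor\theta\rfloor$.

Let $\mathcal M_j=\exp(j\sum_TY_t-\Psi(j))$. This is the final value of a nonnegative martingale that starts at $1$ and changes only in $T$. On $\mathcal E$, (9) implies both

$$\Lambda\ge c_0e^{\gamma j}/\mathcal M_j\qquad\text{and}\qquad\Lambda\ge c_0e^{-3j}.$$

Hence $\Lambda^{1+\gamma/6}\ge c_0^2e^{\gamma j/2}/\mathcal M_j$. The martingale with final value

$$c_0^{-2}\,\ell^{1+\gamma/6}\sum_{j\ge0}e^{-\gamma j/2}\mathcal M_j$$

is the required certificate. ∎

### 8.2 Reduction to Coloured Patterns

A *pattern* is a tuple $(a_1,\dots,a_r;y)$ with $0\le r\le4/\eta$, in which each $a_i\in(0,1]$ is a multiple of $\gamma\eta/4$, the number $y\in[-3\gamma,3]$ is a multiple of $\gamma$, and

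$$\sum_{i=1}^ra_i+y-3\gamma-\max_{i\ge2}a_i>1 .\tag{10}$$

An empty maximum is zero. There are at most $C$ patterns.

A *colouring* is a tuple of disjoint sets of rounds $T_0,\dots,T_r$. For $i\ge1$, let $\mathcal E_i$ be the event that $|X_t|\ge a_i$ for some $t\in T_i$. Let $\mathcal E_0$ be the event of Lemma 5 for $T_0$ and $y$.

**Lemma 6.** *Let $\mathcal B$ be the event that all $|X_t|\le1$ and $S>1+8\gamma+X_{(2)}$. Then*

$$\mathbb P(\mathcal B)\le C\max\mathbb P(\mathcal E_0\cap\dots\cap\mathcal E_r),$$

*where the maximum is over all patterns and all fixed colourings.*

*Proof.* Fix an outcome in $\mathcal B$, and let $Y=\sum_tY_t$. List the losses exceeding $\eta$ in decreasing order, stopping when their sum reaches $3$ or none remain. Call them $X_{t_1},\dots,X_{t_r}$. Then $r\le4/\eta$. Since $1+8\gamma+X_{(2)}<3$, we have

$$\sum_iX_{t_i}+\min\{Y_+,3\}>1+8\gamma+X_{(2)} .$$

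Round each $X_{t_i}$ down to a multiple $a_i$ of $\gamma\eta/4$, losing at most $\gamma$ in total. Round $\min\{Y_+,3\}-3\gamma$ down to a multiple $y$ of $\gamma$. Since $a_i\le X_{(2)}$ for $i\ge2$, inequality (10) holds. So every outcome in $\mathcal B$ has a pattern.

For each pattern, colour the rounds at random, independently of the interaction. Assign each round uniformly to one of $1/\gamma$ groups. Let $T_0$ consist of all groups but the first. If $r\ge1$, assign each round of the first group uniformly to one of $T_1,\dots,T_r$.

Take an outcome with this pattern. We have $t_i\in T_i$ for all $i$ with probability $(\gamma/r)^r$, read as $1$ if $r=0$. By exchangeability, the first group has a smallest sum of the $Y_t$ with probability at least $\gamma$. These two events are independent, because $Y_{t_i}=0$.

When both occur, $\mathcal E_1,\dots,\mathcal E_r$ hold. So does $\mathcal E_0$: if $y>3\gamma$, then $Y>0$ and $\sum_{T_0}Y_t\ge(1-\gamma)Y\ge y$. Averaging over colourings and summing over patterns proves the lemma. ∎

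### 8.3 Proof of Theorem 1

By (7) and (F1), $\tilde{\mathbb P}(\exists t:|\tilde X_t|>1)\le4w$. Lemma 4 then gives $\mathbb P(\exists t:|X_t|>1)\le4w$. By Lemma 6, it remains to show that

$$\mathbb P(\mathcal E_0\cap\dots\cap\mathcal E_r)\le Cw$$

for a fixed pattern and colouring. Let $\Lambda_0$ be as in Lemma 5, and for $i\ge1$ let $\Lambda_i$ be as in Lemma 4 for $T_i$ and $a_i$. Put $w'=2^{r+1}w$.

Let $J$ be $[r]$, or $[r]$ with one index $j\ge2$ removed. With $\tilde{\mathbb P}$-probability $\Lambda_0\prod_{i\in J}\Lambda_i$, we have $\sum_{T_0}\tilde Y_t\ge y-3\gamma$, and each $T_i$ with $i\in J$ contains a magnitude of at least $a_i$.

Condition on all magnitudes and on the signs of the small losses in $T_0$. Select one such round for each $i\in J$. By (F1), with probability at least $2^{-r-1}$, the selected losses are positive and the losses not yet counted have a nonnegative sum. The total then exceeds $1$, by (10). So (7) gives $\Lambda_0\prod_{i\in J}\Lambda_i\le w'$.

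If $r=0$, then $\Lambda_0\le\min\{1,w'\}$, and Lemma 5 finishes the proof. If $r\ge1$, combining the choices of $J$ gives

$$\Lambda_0\Lambda_1\cdots\Lambda_r\le w'\min\{1,\Lambda_2,\dots,\Lambda_r\}\le w'\prod_{i\ge2}\Lambda_i^{1/r}.\tag{11}$$

Letting $\ell\to0$ in Lemmas 4 and 5 shows that $\Lambda_i>0$ almost surely on $\mathcal E_i$. For $i\ne1$, split according to the number $\ell_i\in\{1,\frac12,\frac14,\dots\}$ with $\ell_i/2<\Lambda_i\le\ell_i$. On each piece, (11) gives

$$\Lambda_1\le\ell_1:=2^rw'\,\ell_0^{-1}\prod_{i\ge2}\ell_i^{1/r-1}.$$

Multiply the certificates on $T_0,\dots,T_r$. The piece has probability at most

$$C\ell_0^{1+\gamma/6}\,\ell_1\prod_{i\ge2}\ell_i=C\,2^rw'\,\ell_0^{\gamma/6}\prod_{i\ge2}\ell_i^{1/r}.$$

Summing over the pieces produces $r$ convergent geometric series. Since $r\le4/\eta$, the total is at most $Cw$. ∎

## 9 Conclusion and Future Directions

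Full adaptivity has a computational cost, separate from the privacy cost found in [RHL+26, TKRH26]. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, an efficient filter that gives up nothing where exact accounting is safe must overspend $\varepsilon$ elsewhere by a factor approaching $3/2$. One round of lookahead achieves any factor above $3/2$. Certifying the natural filter is harder, with threshold $2$, and near-exact certification is $\mathsf{PSPACE}$-complete.

Our lower bounds concern filters that see only the sequence of PLDs and must accept sequences all the way up to the budget. They use specially designed menus, with $\delta$ exponentially small in the menu size. We do not know whether they extend to inverse-polynomial $\delta$, or to structured menus such as subsampled Gaussians.

On the algorithmic side, our constant $K$ is large, and the proof uses symmetry. The endpoint $c=3/2$ is open. Finally, one could ask a filter to contain a Pareto-optimal valid rule on every instance. Theorem 3 and Corollary 1 place the polynomial-time threshold for this stronger requirement between $3/2$ and $2$.
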